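\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\diam}{\operatorname{diam}}

\title{Compositional Approximately Bisimilar Abstractions of Interconnected Systems: A Curvature Condition in Place of Small Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when approximate (alternating) bisimilarity, understood as simulation in both directions, passes from subsystems to their approximate composition. Existing results bound the interconnection gains. We replace that bound by a condition of Kantorovich type: under a perturbation of size $\kappa$, the network must be able to follow its own runs at a distance $\rho$ with $K\rho^2<\kappa$, where $K$ bounds the curvature of the subsystems. One such certificate makes the global error linear in the local errors, for all sufficiently precise local abstractions. For a class of smooth, incrementally exponentially stable subsystems of arbitrary gain, the condition is also necessary for a linear error in the outputs and in both kinds of inputs. For bounded convex subsystems, $K=0$ and no stability is needed. If their network has an infinite run at a smaller composition parameter, we obtain the optimal worst-case output precision for bisimilarity. The results are applied to a multistable neural network of arbitrary size and coupling strength.
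\end{abstract}

\noindent\textbf{Keywords:} Symbolic control, Compositional abstraction, Approximate composition, Complete abstraction

\section{Introduction}

Symbolic control replaces a continuous system by a finite model, on which logical specifications can be verified or enforced by algorithms; see \citet{GP07,PGT08,T09}. An approximate (alternating) simulation in one direction ensures that a solution found on the model is valid for the system. A simulation in the other direction ensures that, up to the precision of the model, no solution has been lost.

Finite models grow exponentially with the dimension, so large systems are abstracted one component at a time. One-sided relations can be composed under a small-gain condition \citep{SZ19} or, with no gain condition, by approximate composition \citep{SJZG21}. Two-sided relations were composed by \citet{TI08} for linear subsystems, and by \citet{PPD16} and \citet{MSSM19} for incrementally stable nonlinear subsystems under small-gain conditions. The closest work is \citet{BSJS22}, which allows arbitrary $(\varepsilon,\mu)$-approximately bisimilar local abstractions. Its Theorems 10 and 11 assert the global precision $(2\varepsilon,\mu)$ for incrementally input-to-state stable ($\delta$-ISS) subsystems whose comparison functions satisfy
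\begin{equation}\label{eq:old}
\beta_i(\varepsilon,1)+\gamma_i^{int}(2\varepsilon+\mu_i)\le\varepsilon .
\end{equation}
\citet{SBSJS26} extend that approach to stochastic subsystems.

However, these two-sided results all require the interconnection to attenuate errors, which excludes unstable and multistable networks. Even for a single system, the guarantees available without incremental stability are weaker. \citet{T08} obtains one direction for stabilizable systems, and \citet{A14} obtains the other for linear systems after trimming the input set. \citet{L17} places the abstraction between the system and a more strongly perturbed system. \citet{SMMGA26} use a pair of abstractions for monotone systems and lower-closed specifications.

This paper relates a network and one composed abstraction in both directions, with no bound on the gains. The main step is to mix a run of the abstraction with a small proportion of a second run that has room to spare. A rule producing the second run is called a \emph{follower}, and the error caused by mixing is measured by a local \emph{curvature} $K$. The contributions are as follows.
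\begin{itemize}
\item If a follower absorbs perturbations of size $\kappa$ at distance $\rho$, and $K\rho^2<\kappa$, the global precision is $O(\varepsilon+\mu)$ for all small $\varepsilon,\mu$ (Theorems \ref{thm:main} and \ref{thm:mainA}). The argument of \citet{BSJS22} is the extreme case in which no mixing occurs (Remark \ref{rem:old}).
\item For smooth, incrementally exponentially stable subsystems (Assumption \ref{as:smooth}), this condition is necessary and sufficient for a linear error in outputs, external inputs and internal inputs (Theorem \ref{thm:converse}).
\item For bounded convex subsystems, an infinite run at a smaller composition parameter suffices for bisimilarity, and the resulting output bound is attained. For compact convex subsystems, a linear bound holds with no further hypothesis at all but countably many uniform composition parameters (Corollary \ref{cor:convex}).
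\item For exactly composed, stabilizable linear subsystems with compact convex constraints around the origin, alternating bisimilarity is preserved for all sufficiently precise abstractions if and only if the network is stabilizable (Corollary \ref{cor:convexA}).
\end{itemize}
As in \citet{BSJS22}, the two directions may use different relations; Remark \ref{rem:two} shows that this is unavoidable. In the alternating results, internal inputs are treated as disturbances (Remark \ref{rem:def}).

Several ingredients are borrowed. Mixing with a strictly feasible point is the device behind the error bound of \citet{R75} for convex inequalities. The inequality $K\rho^2<\kappa$ is modelled on the Newton--Kantorovich theorem \citep{O68}. In shadowing theory, a linear error is known to force robustness \citep{PT10}, and a square-root threshold appears in \citet{Ti15}.

\section{Preliminaries and problem statement}

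\textbf{Notations:} $\|\cdot\|$ is the infinity norm or the matrix norm it induces, and $\B$ is the closed unit ball of the space at hand. We write $[p,q]_\theta=(1-\theta)p+\theta q$ and $\one=(1,1,1)$. A $\tau$-net of a set is a subset that comes within distance $\tau$ of each point of the set.

\subsection{Transition system}

\begin{definition}
A \emph{transition system} $S=(X,X^0,U,W,\Delta,H)$ consists of a state set $X$, a nonempty set $X^0\subseteq X$ of initial states, sets $U$ and $W$ of external and internal inputs, a set of transitions $\Delta\subseteq X\times U\times W\times X$, and an output map $H$. Inputs and outputs are real vectors. Each state has a set $W(x)\subseteq W$ of \emph{available} internal inputs. Except in the compositions of Definition \ref{def:comp}, $W(x)=W$.
\end{definition}

The set of $(u,w)$-successors of $x$ is $\Delta(x,u,w)$. A transition $(x,u,w,x')$ is \emph{available} if $w\in W(x)$. A \emph{run} is a sequence of consecutive available transitions starting in $X^0$. The system is
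\begin{itemize}
\item \emph{concrete} if $X\subseteq\R^n$, $H(x)=x$ and $W=\R^p$, any constraint on $w$ being part of $\Delta$;
\item \emph{symbolic} if $X$ and $U$ are finite and $W$ is contained in a lattice;
\item \emph{deterministic} if each $\Delta(x,u,w)$ has at most one element, and \emph{nonblocking} if each has at least one.
\end{itemize}

\subsection{Approximate (alternating) bisimulation relations}

A precision is a vector $\e=(e_1,e_2,e_3)$ whose entries refer to outputs, external inputs and internal inputs.

\begin{definition}\label{def:sim}
We write $S_1\preccurlyeq^{\e}S_2$ if some relation $\Rel\subseteq X_1\times X_2$ has these properties.
\begin{itemize}
\item[(i)] Each state of $X_1^0$ is related to a state of $X_2^0$.
\item[(ii)] $\|H_1(x_1)-H_2(x_2)\|\le e_1$ on $\Rel$.
\item[(iii)] For each $(x_1,x_2)\in\Rel$ and each available transition $(x_1,u_1,w_1,x_1')$, there is an available transition $(x_2,u_2,w_2,x_2')$ with $\|u_1-u_2\|\le e_2$, $\|w_1-w_2\|\le e_3$ and $(x_1',x_2')\in\Rel$.
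\end{itemize}
The systems are \emph{approximately bisimilar}, written $S_1\approx^{\e}S_2$, if $S_1\preccurlyeq^{\e}S_2$ and $S_2\preccurlyeq^{\e}S_1$.
\end{definition}

\begin{definition}\label{def:alt}
The \emph{alternating} relations $\preccurlyeq_\A^{\e}$ and $\approx_\A^{\e}$ are obtained by replacing (iii) with the following.
\begin{itemize}
\item[(iii$'$)] For each $(x_1,x_2)\in\Rel$ and $u_1\in U_1$ there is $u_2\in U_2$, with $\|u_1-u_2\|\le e_2$, such that for each $w_2\in W_2(x_2)$ there is $w_1\in W_1(x_1)$, with $\|w_1-w_2\|\le e_3$, having this property: if $\Delta_1(x_1,u_1,w_1)$ is nonempty, then so is $\Delta_2(x_2,u_2,w_2)$, and each element of the latter is related to an element of the former.
\end{itemize}
\end{definition}

\begin{rem}\label{rem:def}
For subsystems, $\approx^{(\varepsilon,\mu,\mu)}$ is the $(\varepsilon,\mu)$-approximate bisimilarity of \citet{BSJS22}. For networks, that paper discards the internal inputs, so the entry $e_3$ is additional information.

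Definition \ref{def:alt} quantifies internal inputs as disturbances, following \citet{PT09} and \citet{SZ19}. For networks of nonblocking subsystems it implies the alternating relation of \citet{BSJS22}. For subsystems, that paper quantifies $w$ together with $u$, and the resulting relation does not compose. To see this, let $S$ have the single state $0$, and let $\hat S$ have states $0,1$, initial state $0$ and identity output. Both move from $0$ to $0$ under every $w\in\R$, and $\hat S$ can also move to $1$ when $w=0$. The local relations hold for all $\varepsilon,\mu>0$, because $w=0$ can be avoided. In a self-loop, $w=0$ is available, and the move to $1$ cannot be matched with precision less than $1$.
\end{rem}

\begin{prop}\label{prop:trans}
If $S_1\preccurlyeq^{\e}S_2\preccurlyeq^{\e'}S_3$, then $S_1\preccurlyeq^{\e+\e'}S_3$. A relation remains valid when $\e$ increases. Both statements also hold for $\preccurlyeq_\A$.
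\end{prop}
\begin{proof}
See Appendix \ref{app:props}.
\end{proof}

The problem is to deduce one of these equivalences between two networks from the same equivalence between their components, with a global error proportional to the local errors.

\section{Curvature of transition systems}

A \emph{radius} is a nonnegative vector $\rr=(r_1,r_2,r_3)$, and throughout $\rho=\|\rr\|$. Two transitions $(a,u,w,a')$ and $(z,v,\omega,z')$ of a concrete system are \emph{$\rr$-close} if $\|a-z\|\le r_1$, $\|u-v\|\le r_2$ and $\|w-\omega\|\le r_3$. The radius is \emph{admissible} if $U$ contains the segment between any two of its points at distance at most $r_2$. This always holds for convex $U$, and it holds for finite $U$ when $r_2$ is small.

\begin{definition}\label{def:curv}
A concrete system has \emph{curvature at most $K$ at radius $\rr$} if $\rr$ is admissible and, for every $\theta\in(0,1)$, there is a set $P\subseteq X^3$ with these properties.
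\begin{itemize}
\item[(i)] If $a,z\in X^0$ and $\|a-z\|\le r_1$, then $(a,z,x)\in P$ for some $x\in X^0$.
\item[(ii)] $\|x-[a,z]_\theta\|\le K\theta(1-\theta)\rho^2$ for all $(a,z,x)\in P$.
\item[(iii)] If $(a,z,x)\in P$ and the transitions $(a,u,w,a')$, $(z,v,\omega,z')$ are $\rr$-close, then $(a',z',x')\in P$ for some $x'\in\Delta(x,[u,v]_\theta,[w,\omega]_\theta)$.
\end{itemize}
\end{definition}

Thus mixing the inputs of two nearby runs nearly mixes their states. For $\theta=1$, the set $P=\{(a,z,z):a,z\in X\}$ satisfies (i)--(iii) in every concrete system.

\subsection{Convex and linear systems}

A concrete system is \emph{convex} if $X$, $X^0$, $U$ and $\Delta$ are convex sets. The main example is
\begin{equation}\label{eq:lin}
x'=Ax+Bu+Dw,\qquad x,x'\in X,\quad u\in U,\quad w\in V .
\end{equation}
We call \eqref{eq:lin} a \emph{regular linear system} if $(A,B)$ is stabilizable and $X=X^0$, $U$, $V$ are compact convex neighbourhoods of the origin. The coupling matrix $D$ is arbitrary.

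\begin{thm}\label{thm:lin}
A convex system has curvature $0$ at every radius. If $S$ is a regular linear system and $\varepsilon,\mu>0$, then some symbolic system $\hat S$ satisfies both $S\approx^{(\varepsilon,\mu,\mu)}\hat S$ and $S\approx_\A^{(\varepsilon,\mu,\mu)}\hat S$.
\end{thm}
\begin{proof}
See Appendix \ref{app:lin}.
\end{proof}

\subsection{Smooth nonlinear systems}

\begin{assum}\label{as:smooth}
The system is concrete, with transitions $x'=f(x,u,w)$.
\begin{itemize}
\item The map $f:\R^n\times\R^m\times\R^p\to\R^n$ is $L$-Lipschitz and has a $\Lambda$-Lipschitz derivative.
\item $U$ is convex or finite, $X=X^0$ is convex, and $f(X\times U\times\R^p)\subseteq X$.
\item There are $c\ge1$ and $\lambda\in[0,1)$ such that any two solutions in $\R^n$ with the same inputs in $U\times\R^p$ satisfy $\|x(k)-y(k)\|\le c\lambda^k\|x(0)-y(0)\|$.
\end{itemize}
We put $\Gamma=c/(1-\lambda)$.
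\end{assum}

The gain from $w$ to $x$ may be arbitrarily large, so a network of such systems need not be incrementally stable.

\begin{thm}\label{thm:smooth}
Let Assumption \ref{as:smooth} hold.
\begin{itemize}
\item[(a)] Suppose that $y(0),\dots,y(k)\in\R^n$, with $u(j)\in U$ and $\|y(j+1)-f(y(j),u(j),w(j))\|\le\sigma$ for $j<k$. Then the solution $x$ from $y(0)$ with the same inputs satisfies $\|x(k)-y(k)\|\le\Gamma\sigma$.
\item[(b)] The curvature is at most $K=\Gamma\Lambda/2$ at every admissible radius.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:smooth}.
\end{proof}

\section{Compositional bisimilar abstractions without a gain condition}

We first compare one concrete network at two composition parameters. We then derive the two compositionality theorems and their converse.

\subsection{Interconnected system}

Let $I=\{1,\dots,N\}$, and let $\mathcal N(i)\subseteq I$ index the subsystems that feed subsystem $i$. The linear map $\Pi y=((y_j)_{j\in\mathcal N(i)})_{i\in I}$ describes the wiring, and $\|\Pi y\|\le\|y\|$. For $M=(\delta_1,\dots,\delta_N)\ge0$, put
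\[
\B_M=\{d=(d_i)_{i\in I}:\|d_i\|\le\delta_i\text{ for all }i\}.
\]
A scalar added to $M$ is added to each entry, so that $\B_{M+\eta}=\B_M+\eta\B$ for $\eta\ge0$.

\begin{definition}[\citealp{SJZG21}]\label{def:comp}
The \emph{$M$-approximate composition} $S_M$ of $\{S_i\}_{i\in I}$ has as $X,X^0,U,W,\Delta,H$ the products of the local objects. Its available internal inputs are
\[
W(x)=W\cap(\Pi H(x)+\B_M).
\]
\end{definition}

Exact composition is the case $M=0$. A composition of symbolic systems has finitely many available transitions. The next proposition adapts Theorems 4.1 and 4.2 of \citet{SJZG21} to the present definitions.

\begin{prop}\label{prop:comp}
Let $\varepsilon=\max_i\varepsilon_i$ and $\mu=\max_i\mu_i$, and let $M'=(\delta_i')_{i\in I}$ satisfy $\delta_i'\ge\delta_i+\mu_i+\varepsilon$.
\begin{itemize}
\item If $S_i\preccurlyeq^{(\varepsilon_i,\mu_i,\mu_i)}T_i$ for all $i$, then $S_M\preccurlyeq^{(\varepsilon,\mu,\mu)}T_{M'}$.
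\item If $S_i\preccurlyeq_\A^{(\varepsilon_i,\mu_i,\mu_i)}T_i$ for all $i$, then $S_{M'}\preccurlyeq_\A^{(\varepsilon,\mu,\mu)}T_M$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{app:props}.
\end{proof}

From now on the subsystems $S_i$ are concrete. The following certificate concerns their network and involves no abstraction.

\begin{definition}\label{def:follower}
Let $Q\subseteq X\times X$ relate each $a\in X^0$ to some $z\in X^0$, and let $\|a-z\|\le r_1$ on $Q$.
\begin{itemize}
\item[(a)] $Q$ is an \emph{$(\eta,\kappa,\rr)$-follower} for $S_M$ if the following holds. For each $(a,z)\in Q$, each transition $(a,u,w,a')$ with $w\in\Pi a+\B_{M+\eta}$, and each $b\in\kappa\B$, there is an $\rr$-close transition $(z,v,\omega,z')$ with
\[
\omega\in\Pi z+b+\B_M,\qquad (a',z')\in Q .
\]
\item[(b)] For deterministic subsystems, $Q$ is an \emph{alternating $(\kappa,\rr)$-follower} if for each $(a,z)\in Q$ and $u\in U$ there is $v\in U$, with $\|u-v\|\le r_2$, having the following property. For all $d\in\B_M$ and $b\in\kappa\B$ there is $g\in\B_M-d$ such that, for every $t\in[0,1]$, the inputs
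\begin{equation}\label{eq:split}
w=\Pi a+d+tg,\qquad \omega=\Pi z+d+b-(1-t)g
\end{equation}
satisfy $\|w-\omega\|\le r_3$, and whenever $a$ has a $(u,w)$-successor $a'$, the state $z$ has a $(v,\omega)$-successor $z'$ with $(a',z')\in Q$.
\end{itemize}
\end{definition}

In both cases $z$ follows $a$ in spite of an offset $b$ on the wiring. If $\kappa\le\min_i\delta_i$, any relation witnessing $S_{M+\eta}\preccurlyeq^{\rr}S_{M-\kappa}$ is a follower. In (b), $g$ is a correction that may be shared between the two copies in any proportion. For $M=0$, an alternating follower is simply a relation witnessing $S_0\preccurlyeq_\A^{\rr}S_\kappa$.

In the next four theorems, $\theta\in(0,1]$ is a mixing weight and
\[
\e_\theta=\theta\rr+\big(K\theta(1-\theta)\rho^2,\,0,\,0\big).
\]
They use the following hypothesis.
\begin{itemize}
\item[(C)] Either $\theta=1$, or every $S_i$ has curvature at most $K$ at radius $\rr$.
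\end{itemize}

\begin{thm}\label{thm:tol}
Assume (C), and let $S_M$ have an $(\eta,\kappa,\rr)$-follower. If
\begin{equation}\label{eq:cond}
(1-\theta)\big(\eta/\theta+K\rho^2\big)\le\kappa,
\end{equation}
then $S_{M+\eta}\preccurlyeq^{\e_\theta}S_M$.
\end{thm}

\begin{proof}
Let $Q$ be the follower, and let $P_i$ be the sets of Definition \ref{def:curv}. Define
\begin{equation}\label{eq:rel}
\Rel=\{(a,x):\text{for some }z,\ (a,z)\in Q\text{ and }(a_i,z_i,x_i)\in P_i\text{ for all }i\}.
\end{equation}
Condition (i) of Definition \ref{def:sim} follows from the initial conditions on $Q$ and $P_i$. Fix $(a,x)\in\Rel$ and a corresponding $z$, and put $\xi=x-[a,z]_\theta$. Then $\|\xi\|\le K\theta(1-\theta)\rho^2$. Since $\|x-a\|\le\theta r_1+\|\xi\|$, condition (ii) holds.

Take an available transition $(a,u,w,a')$ of $S_{M+\eta}$, and write $w=\Pi a+d+s$ with $d\in\B_M$ and $\|s\|\le\eta$. Choose the offset
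\[
b=\big(\Pi\xi-(1-\theta)s\big)/\theta .
\]
By \eqref{eq:cond}, $\|b\|\le\kappa$. The follower gives an $\rr$-close transition $(z,v,\omega,z')$ with $\omega=\Pi z+b+d^*$, $d^*\in\B_M$ and $(a',z')\in Q$. Definition \ref{def:curv}(iii), applied to each component, gives $x'\in\Delta(x,[u,v]_\theta,[w,\omega]_\theta)$ with $(a',x')\in\Rel$. This transition is available in $S_M$, because $\B_M$ is convex and
\[
[w,\omega]_\theta=\Pi(x-\xi)+(1-\theta)(d+s)+\theta b+\theta d^*=\Pi x+[d,d^*]_\theta .
\]
Its inputs differ from $u$ and $w$ by at most $\theta r_2$ and $\theta r_3$. This proves (iii).
\end{proof}

\begin{thm}\label{thm:tolA}
Assume (C), let the $S_i$ be deterministic, and let $S_M$ have an alternating $(\kappa,\rr)$-follower. If $\eta\ge0$ and
\begin{equation}\label{eq:condA}
\eta/\theta+(1-\theta)K\rho^2\le\kappa,
\end{equation}
then $S_M\preccurlyeq_\A^{\e_\theta}S_{M+\eta}$.
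\end{thm}

\begin{proof}
Use the relation \eqref{eq:rel}, with $z$ and $\xi$ as before. Conditions (i) and (ii) hold as before. Given $u\in U$, let $v$ be the answer of the follower and choose the input $[u,v]_\theta$. It lies in $U$ by (C), and it is within $\theta r_2$ of $u$.

Let $\bar w=\Pi x+d+s$, with $d\in\B_M$ and $\|s\|\le\eta$, be any internal input available at $x$ in $S_{M+\eta}$. Put $b=(s+\Pi\xi)/\theta$, so that $\|b\|\le\kappa$ by \eqref{eq:condA}. Take the corresponding $g$, and define $w,\omega$ by \eqref{eq:split} with $t=\theta$. The input $w$ is available at $a$ in $S_M$, since $d+\theta g\in\B_M$. The terms in $g$ cancel in the mixture:
\[
[w,\omega]_\theta=\Pi(x-\xi)+d+\theta b=\bar w .
\]
In particular $\|\bar w-w\|\le\theta r_3$. If $a$ has a $(u,w)$-successor $a'$, then $z$ has a $(v,\omega)$-successor $z'$ with $(a',z')\in Q$. Definition \ref{def:curv}(iii) gives $x'\in\Delta(x,[u,v]_\theta,\bar w)$ with $(a',x')\in\Rel$. By determinism $x'$ is the only such successor, which proves (iii$'$).
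\end{proof}

\subsection{Approximate bisimilar composition}

Given local precisions $\varepsilon_i,\mu_i>0$, put
\begin{equation}\label{eq:par}
\varepsilon=\max_i\varepsilon_i,\qquad \mu=\max_i\mu_i,\qquad \eta=2\varepsilon+2\mu,\qquad \hat M=(\delta_i+\mu_i+\varepsilon)_{i\in I}.
\end{equation}
The parameter $\hat M$ is the one used by \citet{BSJS22}.

\begin{thm}\label{thm:main}
With the notation \eqref{eq:par}, suppose that
\begin{itemize}
\item[(i)] $S_i\approx^{(\varepsilon_i,\mu_i,\mu_i)}\hat S_i$ for all $i\in I$;
\item[(ii)] $S_M$ has an $(\eta,\kappa,\rr)$-follower;
\item[(iii)] (C) and \eqref{eq:cond} hold.
\end{itemize}
Then $S_M\approx^{(\varepsilon,\mu,\mu)+\e_\theta}\hat S_{\hat M}$.

In particular, suppose that the subsystems have curvature at most $K$ at radius $\rr$, and that $S_M$ has a $(\kappa,\kappa,\rr)$-follower with $K\rho^2<\kappa$. Then for all abstractions satisfying (i) with $\eta\le\kappa-K\rho^2$, the two networks are approximately bisimilar with precision
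\begin{equation}\label{eq:linear}
(\varepsilon,\mu,\mu)+\frac{2(\varepsilon+\mu)}{\kappa-K\rho^2}\,\big(r_1+K\rho^2,\ r_2,\ r_3\big).
\end{equation}
\end{thm}

\begin{proof}
Two applications of Proposition \ref{prop:comp}, followed by Theorem \ref{thm:tol}, give
\[
S_M\preccurlyeq^{(\varepsilon,\mu,\mu)}\hat S_{\hat M}\preccurlyeq^{(\varepsilon,\mu,\mu)}S_{M+\eta}\preccurlyeq^{\e_\theta}S_M .
\]
Proposition \ref{prop:trans} gives the first claim. For the second, a $(\kappa,\kappa,\rr)$-follower is an $(\eta,\kappa,\rr)$-follower because $\eta\le\kappa$, and $\theta=\eta/(\kappa-K\rho^2)$ satisfies \eqref{eq:cond}.
\end{proof}

The bound \eqref{eq:linear} depends on the network, including its size, only through $K$, $\kappa$ and $\rr$.

\begin{rem}\label{rem:old}
Let the subsystems be nonblocking and $\delta$-ISS, with $\beta_i(\varepsilon,1)+\gamma_i^{int}(3\varepsilon+2\mu)\le\varepsilon$. Answer $w=\Pi a+d+s$ by $v=u$ and $\omega=\Pi z+d$. This shows that $\{(a,z):\|a-z\|\le\varepsilon\}$ is an $(\eta,0,\rr)$-follower with $\rr=(\varepsilon,0,\varepsilon+\eta)$. The case $\theta=1$ of Theorem \ref{thm:main} then gives the precision $(2\varepsilon,\mu)$ of \citet{BSJS22}.

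Their proof also needs this larger argument of $\gamma_i^{int}$, since it has to return from $M+\eta$ to $M$. Condition \eqref{eq:old} as printed is insufficient. Take the self-loop $x'=0.4w$ on $\R$ and the abstraction $\hat x'=0.4\hat w+1$, with $M=0$, $\varepsilon=1$, $\mu=1/4$, $\beta(r,k)=10^{-k}r$ and $\gamma^{int}(r)=0.4r$. Then \eqref{eq:old} holds and all concrete runs tend to $0$, but $\hat S_{\hat M}$ can remain at $2.5>2\varepsilon$.
\end{rem}

When $K=0$, the follower need not stay close, and one fixed run will do.

\begin{cor}\label{cor:convex}
Let the $S_i$ be convex, with $X_i$ and $U_i$ bounded, and let $S_i\approx^{(\varepsilon_i,\mu_i,\mu_i)}\hat S_i$.
\begin{itemize}
\item[(a)] Suppose that $0<\kappa\le\min_i\delta_i$ and that $S_{M-\kappa}$ has an infinite run, with states $z(k)$ and external inputs $v(k)$. Put $R_X=\sup_{k,\,x\in X}\|x-z(k)\|$ and $R_U=\sup_{k,\,u\in U}\|u-v(k)\|$. Then $S_M$ and $\hat S_{\hat M}$ are approximately bisimilar, with output and external input precisions
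\begin{equation}\label{eq:sharp}
\varepsilon+\frac{\eta}{\eta+\kappa}R_X,\qquad \mu+\frac{\eta}{\eta+\kappa}R_U .
\end{equation}
\item[(b)] For all positive $\varepsilon,\mu,\kappa,R_X$, there is an instance of (a) for which no smaller output precision is valid.
\item[(c)] Let $X_i^0$ and $\Delta_i$ be closed, and let $M=(\delta,\dots,\delta)$. Exclude the values of $\delta>0$ that belong to a certain nondecreasing sequence or equal its limit. For every other $\delta>0$ there is $\kappa>0$ such that \eqref{eq:sharp} holds whenever $\eta\le\kappa$, with $R_X=\diam X$ and $R_U=\diam U$. The sequence and $\kappa$ do not depend on the abstractions.
\end{itemize}
\end{cor}

\begin{proof}
(a) Let $Q=X\times\{z(k):k\ge0\}$, and answer from $z(k)$ with the $k$th transition of the run. Since $\B_{M-\kappa}\subseteq b+\B_M$ for $\|b\|\le\kappa$, this is an $(\eta,\kappa,\rr)$-follower with $\rr=(R_X,R_U,R_X+2\|M\|+\eta)$. Apply Theorem \ref{thm:main} with $K=0$ and $\theta=\eta/(\eta+\kappa)$.

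(b) Write $R=R_X$. Take one subsystem in a self-loop, with $M=\kappa$, $X=X^0=[-R,R]$, $U=\{0\}$ and $x'=qw$, where $q=R/(R+\kappa+\eta)$. Part (a) applies with $z\equiv0$. Let $\hat S$ have the same states, the output $x+\varepsilon$ and the transitions $x'=q(w+\mu)$. The identity relation shows that $S\approx^{(\varepsilon,\mu,\mu)}\hat S$.

In $\hat S_{\hat M}$, the input $w=R+\kappa+2\varepsilon+\mu$ is available at $R$ and leads back to $R$. Hence the output can equal $R+\varepsilon$ forever. Every infinite run of $S_M$ satisfies
\[
\limsup_k x(k)\le\frac{q\kappa}{1-q}=\frac{R\kappa}{\kappa+\eta}.
\]
The difference between these two values is the first expression in \eqref{eq:sharp}.

(c) Let $t_k\in[0,\infty]$ be the infimum of the uniform parameters at which a run with $k$ transitions exists. Then $0=t_0\le t_1\le\cdots$. If $\delta>\lim t_k$, choose $\kappa$ with $\delta-\kappa>\lim t_k$. There are runs of every length at parameter $\delta-\kappa$, and their states and inputs are bounded. A diagonal argument and closedness give an infinite run, so (a) applies.

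If $t_k<\delta<t_{k+1}$, choose $\kappa$ with $t_k<\delta-\kappa$ and $\delta+\kappa<t_{k+1}$. Fix a run $z(0),\dots,z(k)$ of $S_{M-\kappa}$. Let $Q$ pair $z(j)$ with every state reachable in exactly $j$ steps in $S_{M+\kappa}$. Such a state has an available transition only if $j<k$, so the argument of (a) shows that $Q$ is a follower for $\eta\le\kappa$.
\end{proof}

\begin{rem}\label{rem:two}
The two simulation relations cannot in general be merged. Consider the self-loop $x'=2w$ on $X=X^0=[-1,1]$ with $0<\delta<1/2$. By Theorem \ref{thm:lin} and Corollary \ref{cor:convex}, it has approximately bisimilar symbolic models of every precision. The longest run from $2\delta+y$ has finite length for $y>0$, and this length tends to infinity as $y\to0$. A single relation that is a simulation both ways preserves this length, whereas a finite model has only finitely many such lengths.
\end{rem}

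\subsection{Approximate alternating bisimilar composition}

\begin{thm}\label{thm:mainA}
With the notation \eqref{eq:par}, let the $S_i$ be deterministic and suppose that
\begin{itemize}
\item[(i)] $S_i\approx_\A^{(\varepsilon_i,\mu_i,\mu_i)}\hat S_i$ for all $i\in I$;
\item[(ii)] $S_M$ has an alternating $(\kappa,\rr)$-follower;
\item[(iii)] (C) and \eqref{eq:condA} hold.
\end{itemize}
Then $S_M\approx_\A^{(\varepsilon,\mu,\mu)+\e_\theta}\hat S_{\hat M}$. In particular, if (i) and (ii) hold, the subsystems have curvature at most $K$ at radius $\rr$, and $\eta\le\kappa-K\rho^2$, then the precision \eqref{eq:linear} is valid for $\approx_\A$.
\end{thm}

\begin{proof}
Theorem \ref{thm:tolA} and Proposition \ref{prop:comp} give
\[
S_M\preccurlyeq_\A^{\e_\theta}S_{M+\eta}\preccurlyeq_\A^{(\varepsilon,\mu,\mu)}\hat S_{\hat M}\preccurlyeq_\A^{(\varepsilon,\mu,\mu)}S_M .
\]
Apply Proposition \ref{prop:trans}. For the last claim, $\theta=\eta/(\kappa-K\rho^2)$ satisfies \eqref{eq:condA}.
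\end{proof}

Call $S_M$ \emph{viable} if there is a set $Z\subseteq X$ meeting $X^0$ such that each $z\in Z$ has an input $v\in U$ with $\emptyset\ne\Delta(z,v,\omega)\subseteq Z$ for all $\omega\in\Pi z+\B_M$. Such a $Z$ is a robust controlled invariant set.

\begin{cor}\label{cor:convexA}
Let the $S_i$ be convex and deterministic, with $X_i$ and $U_i$ bounded, and let $S_M$ be viable. The following are equivalent.
\begin{itemize}
\item[(a)] $S_{M+\kappa}$ is viable for some $\kappa>0$.
\item[(b)] For all abstractions satisfying (i) of Theorem \ref{thm:mainA} with $\eta$ small enough, $S_M\approx_\A^{\e}\hat S_{\hat M}$ for some $\e$.
\end{itemize}
Under (a), for $\eta\le\kappa$, the output and external input precisions can be taken as
\[
\varepsilon+(\eta/\kappa)\diam X,\qquad \mu+(\eta/\kappa)\diam U .
\]
For regular linear subsystems and $M=0$, the network is always viable, and (a) holds if and only if $(A+D\Pi,B)$ is stabilizable. Here $A,B,D$ are the block diagonal matrices of the subsystems.
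\end{cor}

\begin{proof}
Assume (a), with invariant set $Z$. Take $Q=X\times Z$, the input $v$ that keeps $z$ in $Z$, and $g=0$. This is an alternating follower with $\rr=(\diam X,\diam U,\diam X+\kappa)$. Theorem \ref{thm:mainA} with $K=0$ gives (b) and the stated precisions.

Assume (b), and take $\hat S_i=S_i$ and $\varepsilon_i=\mu_i=\kappa/2$ with $\kappa$ small. Then $S_M\preccurlyeq_\A^{\e}S_{M+\kappa}$ through some relation $\Rel$. If $Z$ witnesses the viability of $S_M$, conditions (i) and (iii$'$) show that $\Rel(Z)$ witnesses that of $S_{M+\kappa}$.

In the linear case, $Z=\{0\}$ shows that $S_0$ is viable. If $A_F=A+D\Pi+BF$ is Schur stable, put $Z=\sum_{k\ge0}A_F^kD(\kappa\B)$. For small $\kappa$ we have $Z\subseteq X$, $FZ\subseteq U$ and $\Pi Z+\kappa\B\subseteq\prod_iV_i$. The feedback $v=Fz$ then proves (a).

If the pair is not stabilizable, the Hautus test gives a complex row vector $p\ne0$ with $p(A+D\Pi)=\zeta p$, $|\zeta|\ge1$ and $pB=0$. We have $pD\ne0$, since otherwise $p$ would contradict the stabilizability of $(A,B)$. Given $\kappa>0$, choose $b\in\kappa\B$ with $pDb\ne0$. The inputs $\omega=\Pi z\pm b$ give $pz'=\zeta pz\pm pDb$. By the parallelogram law, one of the two signs gives $|pz'|^2\ge|pz|^2+|pDb|^2$. Hence no nonempty bounded set is invariant, and (a) fails.
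\end{proof}

\subsection{Necessity of the curvature condition}

For smooth subsystems, Theorems \ref{thm:main} and \ref{thm:mainA} cover every network for which a linear bound on the three errors is true.

\begin{thm}\label{thm:converse}
Let every $S_i$ satisfy Assumption \ref{as:smooth}, with common constants, and put $K=\Gamma\Lambda/2$. For each $M\ge0$, the following are equivalent.
\begin{itemize}
\item[(a)] There is $C$ such that $S_M\approx^{C(\varepsilon+\mu)\one}\hat S_{\hat M}$ for all abstractions $\hat S_i\approx^{(\varepsilon_i,\mu_i,\mu_i)}S_i$ with $\varepsilon+\mu$ small enough.
\item[(b)] There is $C$ such that $S_{M+\eta}\preccurlyeq^{C\eta\one}S_M$ for arbitrarily small values of $\eta>0$.
\item[(c)] $S_M$ has a $(\kappa,\kappa,\rr)$-follower with $\rr$ admissible for every $S_i$ and $K\rho^2<\kappa$.
\end{itemize}
The same equivalence holds with $\approx_\A$ throughout (a), with $S_M\preccurlyeq_\A^{C\eta\one}S_{M+\eta}$ in (b), and with an alternating $(\kappa,\rr)$-follower in (c).
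\end{thm}

\begin{proof}
Theorems \ref{thm:smooth}, \ref{thm:main} and \ref{thm:mainA} show that (c) implies (a). The choice $\hat S_i=S_i$, with equal local precisions, shows that (a) implies (b).

Assume (b), and take $C,L\ge1$ without loss of generality. Let $f$ be the product of the maps $f_i$; it has the same constants $L,\Lambda,\Gamma$. Fix an integer $T\ge12\Gamma C$ and put $C_T=6CTL^T$. Choose $\eta$ as in (b), so small that $\rr=2C\eta\one$ is admissible and
\begin{equation}\label{eq:small}
\Gamma\Lambda C(C+C_T)\eta\le1/6,\qquad K(2C\eta)^2<\eta/3 .
\end{equation}
Put $\kappa=\eta/3$, and let $\Rel$ be the relation in (b).

We give a rule that constructs $z(k)$ from the history of a reference $a(k)$ and of the choices quantified universally in Definition \ref{def:follower}. The follower $Q$ is the set of all pairs $(a(k),z(k))$ that occur. Each pair can be continued from any history that produces it, so it suffices to check the rule. The rule averages $T$ short uses of $\Rel$.

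\emph{Step 1: auxiliary pairs.} For each integer $m>-T$, create a pair $(y^m,z^m)\in\Rel$ at time $\max(m,0)$, with $y^m$ equal to the current value of $a$. This is possible because $X^0=X$. At time $k$ the pairs with $k-T<m\le k$ are \emph{active}, and $\langle\cdot\rangle$ denotes the average over them. Put
\[
E=\langle z^m-y^m\rangle,\qquad \xi=z-a-E .
\]
Start from $z(0)=\langle z^m(0)\rangle\in X$, so that $\xi(0)=0$. We prove by induction that $\|\xi(k)\|\le\kappa$. Assume this at the current time.

\emph{Step 2: the rule for simulation.} We are given $u$, an input $w=\Pi a+d+s$ with $d\in\B_M$ and $\|s\|\le\kappa$, and $b\in\kappa\B$. Drive each active $y^m$ by $u$ and
\[
w^m=\Pi y^m+d+s-b-\Pi\xi .
\]
This input is available in $S_{M+\eta}$, because $3\kappa=\eta$. The relation $\Rel$ answers at $z^m$ with inputs $v^m$ and $\omega^m=\Pi z^m+d^m$, where $d^m\in\B_M$. Drive $z$ by
\begin{equation}\label{eq:avg}
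v=\langle v^m\rangle,\qquad \omega=w+\langle\omega^m-w^m\rangle .
\end{equation}
Substitution gives $\omega=\Pi z+b+\langle d^m\rangle\in\Pi z+b+\B_M$, as required.

\emph{Step 3: the rule for alternating simulation.} Given $u$, the relation $\Rel$ answers at $(y^m,z^m)$ with $v^m$, and we put $v=\langle v^m\rangle$. Given $d$ and $b$, drive $z^m$ by $v^m$ and
\[
\omega^m=\Pi z^m+d+b+\Pi\xi,
\]
which is available in $S_{M+\eta}$. The relation answers with $w^m=\Pi y^m+d^m$, where $d^m\in\B_M$, and we drive $y^m$ by $u$ and $w^m$. Put $g=\langle d^m\rangle-d\in\B_M-d$. For every $t$, the inputs \eqref{eq:split} satisfy
\[
\omega-w=\Pi(E+\xi)+b-g=\langle\omega^m-w^m\rangle,
\]
so \eqref{eq:avg} holds again. Moreover,
\[
\|d^m-d\|\le\|\omega^m-w^m\|+\|z^m-y^m\|+2\kappa\le3C\eta,
\]
and hence $\|g\|\le3C\eta$.

In both cases the updated auxiliary pairs remain in $\Rel$. Also $v\in U$: a convex $U_i$ contains the average, and in a finite $U_i$ admissibility forces $v_i^m=u_i$.

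\emph{Step 4: the error estimate.} Put $p=(a,u,w)$, $p^m=(y^m,u,w^m)$ and $q^m=(z^m,v^m,\omega^m)$. In both cases
\[
\|q^m-p^m\|\le C\eta,\qquad (a+E,v,\omega)=p+\langle q^m-p^m\rangle .
\]
Steps 2 and 3 also give $\|(w^m-\Pi y^m)-(w-\Pi a)\|\le6C\eta$, so $\|p^m-p\|\le\|y^m-a\|+6C\eta$. The distance $\|y^m-a\|$ is zero at creation, and its next value is at most $L\|p^m-p\|$. A pair is active for at most $T$ steps. Therefore $\|p^m-p\|\le C_T\eta$ for all active pairs.

Compare each difference below with the derivative of $f$ at $p$. The linear terms cancel, and Taylor's estimate gives
\[
\big\|f(p+\langle q^m-p^m\rangle)-f(p)-\langle f(q^m)-f(p^m)\rangle\big\|\le\Lambda C(C+C_T)\eta^2 .
\]
The next value of $E$ differs from $\langle f(q^m)-f(p^m)\rangle$ by at most $2C\eta/T$, because only one of the $T$ pairs is replaced. Thus $a+E$ satisfies the dynamics with inputs $(v,\omega)$ up to the error
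\[
\sigma=2C\eta/T+\Lambda C(C+C_T)\eta^2
\]
at this step and, by induction, at all earlier steps. The sequence $z$ is the exact solution with the same inputs and initial state. Theorem \ref{thm:smooth}(a), the choice of $T$ and \eqref{eq:small} give
\[
\|\xi(k+1)\|\le\Gamma\sigma\le\eta/6+\eta/6=\kappa .
\]

This completes the induction. It follows that $\|z-a\|\le C\eta+\kappa\le2C\eta$, while $\|v-u\|\le C\eta$ and $\|\omega-w\|\le C\eta$. So $Q$ is a follower of radius $\rr$, and $K\rho^2<\kappa$ by \eqref{eq:small}.
\end{proof}

For $M=0$ in (b), the bound on internal inputs follows from the bound on states after increasing $C$. For exact composition, the theorem therefore also characterizes a linear error in outputs and external inputs alone.

\begin{rem}
Followers of radius $O(\sqrt\kappa)$ with an arbitrary constant do not suffice. Take the self-loop $x'=\varphi(w)=w/(1+|w|)$ on $[-1,1]$, with $M=0$. It satisfies Assumption \ref{as:smooth}. Since $|\varphi(p)-\varphi(q)|\le2\varphi(|p-q|/2)$, the set $\{(a,z):|a-z|\le2\sqrt\kappa\}$ is a $(\kappa,\kappa,\rr)$-follower with $\rho=2\sqrt\kappa+2\kappa$. Yet all runs of $S_0$ tend to $0$, while $S_\eta$ can remain at the positive root of $x^2+\eta x=\eta$. This root is asymptotic to $\sqrt\eta$, so (b) fails.
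\end{rem}

\section{Case study: A strongly coupled neural network}

\subsection{Model description and control objective}

On an arbitrary finite graph, consider the exact composition of
\[
x_i'=\tanh(G_iw_i)+u_i,\qquad X_i=X_i^0=[-3,3],\qquad U_i=[-2,2].
\]
The row vectors $G_i$ satisfy $\sum_j|G_{ij}|\le\gamma$, where $\gamma\ge1$ is arbitrary. The objective is to keep the state in a given set $\mathfrak S$.

If all weights are nonnegative and every row sums to $\gamma>1$, the network has three synchronous equilibria under $u=0$. It is then not incrementally stable, and \eqref{eq:old} fails for small $\varepsilon$. For any weights, Assumption \ref{as:smooth} holds with $\Gamma=1$ and $\Lambda=\gamma^2$, so $K=\gamma^2/2$.

\subsection{Abstraction and controller synthesis}

Put $\phi(w)=(\tanh(G_iw_i))_{i\in I}$, $\kappa=1/(100\gamma^6)$ and $\alpha=2\gamma^2\kappa$. Define
\[
Q=\{(a,z)\in X^2:\|z-(1-\alpha)a\|\le2\gamma\kappa\},\qquad v=(1-\alpha)\big(u+\phi(\Pi a)\big)-\phi(\Pi z).
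\]
The map $\phi$ is $\gamma$-Lipschitz. Since $\tanh$ is odd, and increasing and concave on $[0,\infty)$, we have $|\tanh((1-\alpha)y)-(1-\alpha)\tanh y|\le\alpha$. Hence $\|v-(1-\alpha)u\|\le2\alpha$ on $Q$, which gives $v\in U$ and $\|v-u\|\le4\alpha$. For $w=\Pi a+s$ and $\omega=\Pi z+b$ with $s,b\in\kappa\B$, the vector
\[
z'-(1-\alpha)a'=\phi(\Pi z+b)-\phi(\Pi z)-(1-\alpha)\big(\phi(\Pi a+s)-\phi(\Pi a)\big)
\]
has norm at most $2\gamma\kappa$. The input $v$ does not depend on $s$ or $b$. So $Q$ is both a $(\kappa,\kappa,\rr)$-follower and an alternating $(\kappa,\rr)$-follower, with $\rr=(4\alpha,4\alpha,5\alpha)$ and $K\rho^2=\kappa/2$.

For the local abstractions, take finite $\tau$-nets of $X_i$ and $U_i$ and a lattice $\tau$-net of the internal inputs. Round $\tanh(G_i\hat w_i)+\hat u_i$ to a nearest abstract state. Inputs within $\tau$ of each other give successors within $(\gamma+2)\tau$. Hence the relation $|x_i-\hat x_i|\le(\gamma+2)\tau$ gives both local equivalences, with $\varepsilon=(\gamma+2)\tau$ and $\mu=\tau$. Thus $\eta\le8\gamma\tau$.

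For $\tau\le1/(1600\gamma^7)$, Theorems \ref{thm:main} and \ref{thm:mainA} give both global equivalences, with output precision
\[
\varepsilon+(16\gamma^2+1)\eta\le139\gamma^3\tau .
\]
This bound is independent of $N$ and of the graph. By controller refinement \citep{T09}, if either the network or its abstraction can be kept in $\mathfrak S$ from some initial state, then the other can be kept within $139\gamma^3\tau$ of $\mathfrak S$ from a related initial state.

\section{Conclusion}

Approximate (alternating) bisimilarity can be composed without a bound on the interconnection gains. It suffices that the network has a follower whose margin exceeds the curvature of the subsystems times the square of its radius. Under Assumption \ref{as:smooth}, this condition is equivalent to a linear error in outputs and inputs. For bounded convex subsystems, it is met by one strictly feasible infinite run in the case of simulation, and by one robust controlled invariant set at a larger composition parameter in the alternating case. A follower is in general a property of the whole concrete network. We have not determined when it can be built from local relations, as it was in the case study.

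\appendix
\section{Proofs}

\subsection{Proofs of Propositions \ref{prop:trans} and \ref{prop:comp}}\label{app:props}

For Proposition \ref{prop:trans}, monotonicity in $\e$ is immediate. For transitivity, compose the two relations. Conditions (i)--(iii) follow from the triangle inequality. For (iii$'$), choose $u_2$ from $u_1$ and $u_3$ from $u_2$, then $w_2$ from $w_3$ and $w_1$ from $w_2$. If the first successor set is nonempty, so are the second and the third. Each $x_3'$ is then related to some $x_2'$, which is related to some $x_1'$.

For Proposition \ref{prop:comp}, take the product of the local relations and answer component by component. Only availability needs to be checked. Let $y$ be the output of the network whose internal input $w$ is given, and let $\tilde y,\tilde w$ belong to the other network. In both statements the given input belongs to the network with parameter $M$. Hence
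\[
\|\tilde w_i-(\Pi\tilde y)_i\|\le\|\tilde w_i-w_i\|+\|w_i-(\Pi y)_i\|+\|y-\tilde y\|\le\mu_i+\delta_i+\varepsilon\le\delta_i' ,
\]
so $\tilde w$ is available at parameter $M'$.\qed

\subsection{Proof of Theorem \ref{thm:lin}}\label{app:lin}

For a convex system, take $P=\{(a,z,[a,z]_\theta):a,z\in X\}$.

Now let $S$ be a regular linear system. Choose $F$ with $A_F=A+BF$ Schur stable, and put $Z=\sum_{k\ge0}A_F^k(\sigma\B)$. Then $\sigma\B\subseteq Z$ and $A_FZ+\sigma\B\subseteq Z$. Take $\sigma>0$ so small that $Z\subseteq X$, $FZ\subseteq U$ and $\sigma\B\subseteq V$. Put
\[
\ell=1+\|A\|+\|B\|+\|D\|,\qquad \tau=\theta\sigma/(2\ell),\qquad \theta\in(0,1/2].
\]
Let $\hat X=\hat X^0$ and $\hat U$ be finite $\tau$-nets of $X$ and $U$. Let $\hat W$ be a lattice $\tau$-net of $\R^p$, and let the output be the state. With $y=A\hat x+B\hat u+D\hat w$, define
\[
\hat\Delta(\hat x,\hat u,\hat w)=
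\begin{cases}
\hat X\cap(y+\ell\tau\B)&\text{if }y+\ell\tau\B\subseteq X\text{ and }\hat w+\tau\B\subseteq V,\\
\emptyset&\text{otherwise.}
\end{cases}
\]
In the first case this set is nonempty. All mismatches below are $O(\theta)$, because $X,U,V$ are bounded. It therefore suffices to verify the four simulations and take $\theta$ small.

\emph{$\hat S\preccurlyeq_\A S$.} Relate states at distance at most $\tau$. Take $u=\hat u$, and answer $w$ by some $\hat w$ within $\tau$ of it. If $\hat\Delta(\hat x,\hat u,\hat w)\ne\emptyset$, then $w\in V$, and $x'=Ax+Bu+Dw$ is within $(\ell-1)\tau$ of $y$. Hence $x'\in X$, and a net point within $\tau$ of $x'$ is an abstract successor.

\emph{$\hat S\preccurlyeq S$.} Relate $\hat x$ to every $x=[\hat x,z]_\theta$ with $z\in Z$. Answer a transition $(\hat x,\hat u,\hat w,\hat x')$ by $u=[\hat u,Fz]_\theta\in U$ and $w=(1-\theta)\hat w\in V$. Since $\|y-\hat x'\|\le\theta\sigma$,
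\[
x'=[y,A_Fz]_\theta\in(1-\theta)\hat x'+\theta Z\subseteq X .
\]

\emph{$S\preccurlyeq\hat S$ and $S\preccurlyeq_\A\hat S$.} Relate $x$ to every $\hat x\in\hat X$ of the form $[x,z]_\theta$ with $z\in Z$. A net point within $\tau$ of $(1-\theta)x$ has this form, so every $x$ has a partner. Answer $u$ by a net point $\hat u$ within $\tau$ of $[u,Fz]_\theta$. Suppose that $(x,u,w,x')$ is a transition and $\|\hat w-(1-\theta)w\|\le\tau$. Then $y$ is within $\ell\tau$ of $[x',A_Fz]_\theta$. Since $2\ell\tau=\theta\sigma$,
\[
y+\ell\tau\B\subseteq(1-\theta)x'+\theta Z\subseteq X,\qquad
\hat w+\tau\B\subseteq(1-\theta)w+\theta\sigma\B\subseteq V .
\]
Thus abstract successors exist, and all of them are related to $x'$. For $\preccurlyeq$, choose such a lattice point $\hat w$. For $\preccurlyeq_\A$, answer a given $\hat w\in V$ by $w=\hat w/(1-\theta)$, and a given $\hat w\notin V$ by $w=\hat w$, for which $S$ has no successor.\qed

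\subsection{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

(a) For $0\le j\le k$, let $x^j$ be the exact solution that starts from $y(j)$ at time $j$. Then $x^0(k)=x(k)$ and $x^k(k)=y(k)$. The solutions $x^j$ and $x^{j+1}$ differ by at most $\sigma$ at time $j+1$, and so by at most $c\lambda^{k-j-1}\sigma$ at time $k$. Summing over $j<k$ gives the bound $\Gamma\sigma$.

(b) Expanding $f(p)$ and $f(q)$ around $[p,q]_\theta$ gives
\[
\big\|f([p,q]_\theta)-[f(p),f(q)]_\theta\big\|\le\tfrac{\Lambda}{2}\theta(1-\theta)\|p-q\|^2 .
\]
Let $P$ consist of all triples $(a(k),z(k),x(k))$, $k\ge0$, obtained as follows. The sequences $a$ and $z$ are runs whose first $k$ transitions are pairwise $\rr$-close, and $x$ is the solution from $[a(0),z(0)]_\theta$ under the mixed inputs. The mixed external inputs lie in $U$ by admissibility, and $x$ stays in $X$ by convexity and invariance. Conditions (i) and (iii) of Definition \ref{def:curv} hold by construction. Condition (ii) follows from part (a), applied to $y=[a,z]_\theta$ with $\sigma=\frac{\Lambda}{2}\theta(1-\theta)\rho^2$.\qed

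\end{document}
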